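\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{kkm}{KKM Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tlo}{\underline{\theta}}
\newcommand{\thi}{\bar{\theta}}

\title{Monotone Equilibrium in AI-assisted Contests:\\
A Short Existence Proof and Corrected Screening Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qiu, Yu and Xu (2026) study a contest in which privately informed players
divide effort between a creative task and an AI-assisted mechanistic one.
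Their main theorem asserts that a symmetric monotone pure-strategy equilibrium
exists, separates types when AI is weak, and pools them when AI is strong. We
give a short proof of existence that replaces Reny's general theorem by one
explicit function and the finite-dimensional KKM lemma. It applies whenever the
highest type has an optimal effort in the absence of prizes, a condition that
is also necessary. Separation under weak AI follows if effort cost is strictly
increasing, the expected prize is differentiable, and the equilibrium is
interior or prizes are unequal. The pooling assertion is false as printed. We
prove that strong AI eliminates creative effort and gives all types the same
best responses, provided that marginal cost is unbounded, the marginal product
of creation is bounded, and performance densities have a common bound for means
away from zero. Pooling follows if the best response is unique. Examples show
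that none of these conditions can simply be deleted.
\end{abstract}

{\small\noindent\textbf{\textit{Keywords---}} contests, monotone equilibrium,
KKM lemma, screening, artificial intelligence}

\section{Introduction}

An employer who ranks candidates by their output hopes that abler candidates
will produce more. Generative AI puts this hope in doubt, because it makes
routine work productive for everyone. \citet{QYX}, henceforth QYX, model the
problem as a contest with two inputs: \emph{creative effort}, whose return
rises with ability, and \emph{mechanistic effort}, whose return rises with AI
capability. Their main theorem comes in two statements. Their Proposition~1
asserts that a symmetric monotone equilibrium exists. Their Proposition~2
asserts that it separates types under weak AI and pools them under strong AI.
For existence they invoke Theorem~4.5 of \citet{Reny11}, which rests on the
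Eilenberg--Montgomery fixed point theorem. How much of this machinery does the
contest need?

We show that the Knaster--Kuratowski--Mazurkiewicz (KKM) lemma for a simplex is
enough. Take as the unknown the \emph{distribution} of the performance levels
that players aim for. If higher types aim higher, this distribution tells us
which type is at the margin at each level. Imagine a player who pays, for each
successive unit of performance, the marginal cost of that type. The KKM lemma
gives a distribution supported on this player's optimal choices. A one-line
identity then shows that its quantiles are optimal for all the real types at
once.

The argument uses no best-response correspondence, so there is no convexity,
contractibility or closed-graph property to verify, and no mixed equilibrium to
purify. It also covers the jump in payoffs caused by ties at zero effort. Besides
the KKM lemma, it needs only textbook analysis and two short lemmas, both proved
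below.

We obtain existence whenever the highest type has an optimal effort in the
absence of prizes. QYX take this for granted, and without it no equilibrium
exists. Separation under weak AI holds with the conditions that their proof
uses tacitly: strictly increasing cost, a differentiable expected prize, and
interiority. We cannot prove their pooling claim as printed, because it is
false. Under bounds on the technology and the noise, and with unbounded marginal
cost, we prove that strong AI gives all types the same best responses. They
then pool if the best response is unique. Section~\ref{sec:scope} lists every
difference from the printed statements. We do not treat QYX's later results on
manipulation and prize design.

\subsection{Literature Review}

The general theory of monotone equilibrium works with best-response
correspondences. \citet{Athey} describes monotone strategies on a finite action
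set by cutoff types, applies Kakutani's theorem, and passes to a limit.
\citet{Reny11} shows that the monotone strategies form an absolute retract and
that the sets of monotone best responses are contractible. Our marginal type is
the continuous version of Athey's cutoffs.

For contests, \citet{GK} first obtain a symmetric mixed equilibrium and then
show that it is essentially pure. \citet{Haimanko} and \citet{OS} prove
existence in the presence of discontinuities at zero effort and at ties,
respectively. \citet{PY} obtain monotone pure-strategy equilibria in a general
single-prize contest. These theories cover many games that our argument does
not, since we exploit symmetry, independent scalar types and separable costs.

Closest to our method are \citet{BC} and \citet{Whitmeyer}. In nonatomic games,
Blanchet and Carlier derive equilibrium from the condition that a Kantorovich
potential plus an interaction term is minimal on the support of the action
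distribution. They find such a distribution by minimization when the
interaction has a potential. Our imaginary player's cost is the one-dimensional
Kantorovich potential, although we use no transport theory. Whitmeyer's
Proposition~3.7 gives an analogous support condition for players who choose
distributions at a convex cost, and he obtains existence from \citet{Reny99}.
Combining the KKM lemma with compactness is due to \citet{Fan}. Handling ties
through the sum of payoffs goes back to \citet{DM}. Our contribution is to
combine these ideas into a direct proof for the QYX contest, and to correct the
description of its regimes.

From QYX we keep the reduction to a choice of mean performance, the comparison
of shadow prices across types, the lower threshold for AI capability, and the
first-order argument for strict monotonicity \citep[see also][]{ES}. We prove
everything that we use from their paper.

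\section{Model}

There are $N\ge2$ players. Their private types are independent draws from a
distribution $F$ that has a density and support $\Theta=[\tlo,\thi]$. A player
of type $\theta$ who exerts creative effort $a\ge0$ and mechanistic effort
$b\ge0$ has mean performance, or \emph{target},
\[
x=\nu(a,\theta)+\xi(b;\gamma),
\]
where $\gamma>0$ measures AI capability. Realized performances are independent
given the targets, and target $x$ yields a distribution $H_x$ on $\R_+$ with
mean $x$. For $x>0$ it has full support and a bounded density $h_x$. Target $0$
necessarily yields performance $0$.

\begin{assumption}[FOSD]\label{a:fosd}
If $x>y$, then $H_x(s)\le H_y(s)$ for all $s$.
\end{assumption}

Both production functions are continuous, vanish at zero effort, and are
strictly increasing and strictly concave in effort. The marginal products
$\nu_a(a,\theta)$ and $\xi'(b;\gamma)$ exist and are continuous where effort is
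positive. At zero effort they are right derivatives, possibly infinite. Like
QYX, we take every target $x\ge0$ to be attainable by every type.

\begin{assumption}[Supermodularity of $\nu$]\label{a:sm}
For $a>0$, $\nu_a(a,\theta)$ is strictly increasing in $\theta$.
\end{assumption}

QYX also require $\xi'$ to increase in $\gamma$ and to vanish as $b\to\infty$.
Our proofs need neither property, and our counterexamples have both. We omit
$\gamma$ from the notation when it is fixed.

\paragraph{Contest awards and payoffs.}
Prizes $R_1\ge\dots\ge R_N\ge0$, with average $\bar R$, are awarded in order of
realized performance. Ties, which can have positive probability only at zero,
are broken uniformly. A player receives his prize plus his realized performance
and pays $c(a+b)$. The function $c$ is differentiable, convex and
non-decreasing, with $c(0)=0$.

\paragraph{Solution concept.}
Players know the prizes and their own types and choose efforts simultaneously.
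A \emph{symmetric equilibrium} is a measurable map from types to efforts that
is optimal for every type when all rivals use it. Write $\mu^*(\theta)$ for the
resulting target. The equilibrium is \emph{monotone} if $\mu^*$ is
non-decreasing, \emph{interior} if $\mu^*>0$, and \emph{pooled} if $\mu^*$ is
constant.

\section{Equilibrium Existence}

Let $g_m(x)$ be the \emph{contest gain}: the expected prize from target $x$ when
rivals' targets are independent with law $m$. As $g_m(x)+x$ is strictly
increasing, an optimal allocation reaches its target with the least total
effort. A player therefore chooses $x\ge0$ to maximize
\[
U_m(x,\theta)=g_m(x)+x-C(x,\theta),\qquad
C(x,\theta)=\min_{a,b\ge0}\{c(a+b):\nu(a,\theta)+\xi(b)\ge x\}.
\]
The cost $C$ has \emph{weak (strict) decreasing differences} if
$C(x,\theta)-C(y,\theta)$ is non-increasing (strictly decreasing) in $\theta$
whenever $x>y\ge0$.

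\begin{proposition}\label{p:exist}
Under Assumptions~\ref{a:fosd} and~\ref{a:sm}, a symmetric monotone
pure-strategy equilibrium exists if and only if the baseline problem
\begin{equation}\tag{B}\label{B}
\max_{a,b\ge0}\ \nu(a,\thi)+\xi(b)-c(a+b)
\end{equation}
has a solution. If $C$ has strict decreasing differences, then every symmetric
equilibrium is monotone, and $\mu^*$ is strictly increasing provided that
\begin{itemize}
\item[(i)] the equilibrium contest gain is differentiable on $(0,\infty)$, and
\item[(ii)] the equilibrium is interior or $R_1>R_N$.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{apx:exist}. It turns on the imaginary player's
payoff
\begin{equation}\label{eq:w}
w_m(x)=g_m(x)+x-\int_0^x D\bigl(y,\tau_m(y)\bigr)\,dy,
\qquad \tau_m(y)=F^{-1}\bigl(m([0,y])\bigr),
\end{equation}
where $D=\partial C/\partial x$ and $\tau_m(y)$ is the marginal type at level
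$y$. A real type has a weakly lower marginal cost than the imaginary player
below his own quantile of $m$, and a weakly higher one above it. So if that
quantile is optimal for the imaginary player, it is optimal for him too.

The two regimes arise at the extremes of AI capability. The next condition is
QYX's Assumption~4.

\begin{assumption}\label{a:lim}
$\xi'(0;\gamma)\to0$ as $\gamma\to0$, and $\xi'(b;\gamma)\to\infty$ as
$\gamma\to\infty$ for each $b$.
\end{assumption}

\begin{proposition}[Equilibrium Regimes]\label{p:regimes}
Let Assumptions~\ref{a:fosd}--\ref{a:lim} hold. The thresholds below depend on
$F$ only through $\tlo$ and $\thi$, respectively.
\begin{enumerate}
\item \textbf{Limited AI.} If $c$ is strictly increasing, there is
$\underline\gamma>0$ such that $C$ has strict decreasing differences for all
$\gamma<\underline\gamma$. Every symmetric equilibrium satisfying (i) and (ii)
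is then strictly increasing.
\item \textbf{Advanced AI.} If $\nu_a(0,\thi)<\infty$, there is $\bar\gamma$
such that $C$ has weak but not strict decreasing differences for all
$\gamma>\bar\gamma$. Suppose also that
\begin{itemize}
\item[(iii)] $c'(e)\to\infty$ as $e\to\infty$, and
\item[(iv)] the densities $h_x$ with $x\ge1$ have a common bound $\bar h$.
\end{itemize}
Then $\bar\gamma$ can be chosen so that, in every symmetric equilibrium with
$\gamma>\bar\gamma$, no type exerts creative effort and all types have the same
best responses and the same payoff. If the best response is unique, the
equilibrium is pooled. In any case, drawing targets from the equilibrium
distribution independently of type is a mixed-strategy equilibrium with the
same payoffs.
\end{enumerate}
\end{proposition}

This proof is also in Appendix~\ref{apx:exist}. With weak AI every type spends
his first unit of effort on creation, so ability always lowers marginal cost.
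With strong AI, creation could beat mechanization only at effort levels too
costly to be worth reaching.

\subsection{Implications for the Screening Claims}\label{sec:scope}

Our statements carry conditions that QYX's do not. None can simply be deleted,
as Proposition~\ref{p:exist} and Appendix~\ref{apx:examples} show.

\paragraph{Conditions implicit in the original proof.}
QYX bound equilibrium targets, which requires \eqref{B} to have a solution. They
derive strict monotonicity from a first-order condition at a positive target,
which uses (i) and interiority. Their comparisons of costs use a strictly
increasing $c$ under limited AI and a finite $\nu_a(0,\thi)$ under advanced AI.
Condition (ii) is weaker than the interiority they use.

\paragraph{The pooling claim.}
Two steps of their argument fail. The first holds a bound on equilibrium
targets fixed while $\gamma\to\infty$. Comparison with $(a,b)=(0,1)$ shows that
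\begin{equation}\label{eq:lower}
\mu^*(\theta)\ge\xi(1;\gamma)-c(1)-R_1\longrightarrow\infty,
\end{equation}
so there is no such bound. Conditions (iii) and (iv) take its place. Without
(iii), types can separate completely at every level of AI capability
(Example~\ref{ex:linear}). The second step infers a common choice from a common
objective, which needs a unique maximizer. Even under (iii) and (iv), there may
be no pooled pure-strategy equilibrium for any large $\gamma$
(Example~\ref{ex:nopool}).

\section{Conclusion}

Monotone equilibrium in the QYX contest follows from one application of the KKM
lemma, and it exists exactly when the highest type's baseline problem is
solvable. The comparison of marginal costs behind this proof also gives
separation under weak AI, given strictly increasing cost and (i)--(ii). Strong
AI alone does not force pooling. Whether it does depends on the cost of effort
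and on the noise in the evaluation.

\appendix

\section{Equilibrium Existence}\label{apx:exist}

\subsection{The Cost and the Contest Gain}

\begin{lemma}\label{l:cost}
$C(\cdot,\theta)$ is convex, and $C(x,\theta)=\int_0^xD(y,\theta)\,dy$. The
derivative $D(x,\theta)\ge0$ exists for every $x>0$ and is continuous and
non-increasing in $\theta$. If two distinct types have the same marginal cost
at $x>0$, then they have the same cost at $x$, and either this cost is zero or
neither type uses creative effort to reach $x$.
\end{lemma}

\begin{proof}
As the value of a convex program, $C(\cdot,\theta)$ is convex. It is
non-negative and vanishes at $0$, so it is non-decreasing and continuous.

Fix $x>0$. The allocation $(a,b)$ that reaches $x$ with least total effort is
unique by strict concavity, and hence continuous in $(x,\theta)$ by the maximum
theorem. Each effort in positive use has marginal product
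$r=\max\{\nu_a(a,\theta),\xi'(b)\}$, so $r$ is finite and continuous in
$\theta$. Adjusting only one such effort gives a differentiable upper bound for
$C(\cdot,\theta)$ near $x$, with equality at $x$. A convex function touched
from above in this way is differentiable with the same slope \citep{BS}. Thus
\[
D(x,\theta)=c'(a+b)/r .
\]

Let tildes refer to a lower type $\tilde\theta<\theta$ with the same target.
His allocation is feasible for $\theta$, so $a+b\le\tilde a+\tilde b$. If
$r>\tilde r$, then $D(x,\theta)\le D(x,\tilde\theta)$. Equality forces
$c'(\tilde a+\tilde b)=0$, and then both costs are zero. If $r\le\tilde r$,
diminishing returns and Assumption~\ref{a:sm} give $a\ge\tilde a$ and
$b\ge\tilde b$. The two outputs are equal, while
$\nu(a,\theta)>\nu(a,\tilde\theta)$ for $a>0$. Hence $a=\tilde a=0$ and
$b=\tilde b$, so both the costs and the marginal costs agree.
\end{proof}

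\begin{lemma}\label{l:gain}
The function $g_m$ is non-decreasing. It is continuous at every $x>0$, and also
at $0$ if $m(\{0\})=0$. For fixed $x>0$, $g_m(x)$ is continuous in $m$ under
weak convergence. Finally, $\int g_m\,dm=\bar R$.
\end{lemma}

\begin{proof}
Realize the performances at all targets as $S_x=H_x^{-1}(V)$, with a single $V$
uniform on $(0,1)$. By Assumption~\ref{a:fosd}, $S_x$ is non-decreasing in $x$,
so
\begin{equation}\label{eq:couple}
\E|S_x-S_y|=|x-y|.
\end{equation}
We have $g_m(x)=\E\,\psi_m(S_x)$, where $\psi_m(s)$, the expected prize from
performance $s$, is bounded and non-decreasing. So $g_m$ is non-decreasing.

If $s>0$ or $m(\{0\})=0$, a tie at $s$ has probability zero, and $\psi_m(s)$ is
a fixed polynomial in $\int H_y(s)\,dm(y)$, the probability of beating a given
rival. This integral is continuous in $s\ge0$. For $s>0$ it is also continuous
in $m$, because \eqref{eq:couple} and the absence of atoms at $s$ make $H_y(s)$
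continuous in $y$. Since $S_x>0$ almost surely when $x>0$, both continuity
claims follow from \eqref{eq:couple} and bounded convergence. The last claim
holds because $N$ symmetric players share the total prize $N\bar R$.
\end{proof}

\subsection{Existence and the Two Regimes}

\begin{kkm}[\citealp{KKM}]
Let $K_1,\dots,K_n$ be closed subsets of
$\Delta=\{p\in\R_+^n:\sum_jp_j=1\}$. If every $p\in\Delta$ lies in some $K_j$
with $p_j>0$, then $K_1,\dots,K_n$ have a common point.
\end{kkm}

\begin{proof}[Proof of Proposition~\ref{p:exist}]
\textbf{Step 1: Bounding the targets.}
If \eqref{B} has no solution, the concave function $x-C(x,\thi)$ has no maximum
and so is strictly increasing. Type $\thi$ then has no best response. If
\eqref{B} has a solution, it is unique by strict concavity. Then $x-C(x,\thi)$
has a unique maximizer and so tends to $-\infty$. Fix $M>0$ such that
$x-C(x,\thi)<-R_1$ for $x>M$. Every type prefers $0$ to any target above $M$.

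\medskip\noindent\textbf{Step 2: A distribution supported on the maximizers of
$w_m$.}
The probability measures on $[0,M]$ form a compact metrizable space under weak
convergence. Write \eqref{eq:w} as $w_m=g_m+k_m$, and note that
$F^{-1}:[0,1]\to\Theta$ is continuous. If $m_n\to m$, then
$\tau_{m_n}(y)\to\tau_m(y)$ for all but countably many $y$. Since
$0\le D\le D(M,\tlo)$ on $(0,M]\times\Theta$, bounded convergence gives
$k_{m_n}\to k_m$ uniformly on $[0,M]$. Hence the average
\[
\bar w_m=\int w_m\,dm=\bar R+\int k_m\,dm
\]
is continuous in $m$. By Lemma~\ref{l:gain}, the sets
\[
K_x=\{m:\ w_m(x)\le\bar w_m\},\qquad 0<x\le M,
\]
are closed. The measures on a finite set $\{x_1,\dots,x_n\}\subset(0,M]$ form a
simplex. Each of them lies in $K_{x_j}$ for one of its atoms $x_j$, because a
minimum is at most an average. By the KKM lemma the sets $K_x$ have the finite
intersection property, and by compactness some $m$ lies in all of them.

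For this $m$, the inequality $w_m\le\bar w_m$ also holds at $0$, since $g_m$ is
non-decreasing and $k_m$ is continuous. As $\bar w_m$ is the average, equality
holds $m$-almost everywhere. By Lemma~\ref{l:gain}, each point of the support
of $m$ is an atom of $m$ or a continuity point of $w_m$. So every point of the
support maximizes $w_m$ on $[0,M]$.

\medskip\noindent\textbf{Step 3: Its quantiles form an equilibrium.}
Let $\mu^*(\theta)$ be the least point $x$ of the support with
$m([0,x])\ge F(\theta)$. This quantile map is non-decreasing and gives targets
the law $m$. For every type $\theta$,
\[
U_m(x,\theta)=w_m(x)+\int_0^x\bigl[D(y,\tau_m(y))-D(y,\theta)\bigr]\,dy .
\]
By Step~2, $x=\mu^*(\theta)$ maximizes the first term on $[0,M]$. We have
$\tau_m(y)\le\theta$ for $y<\mu^*(\theta)$ and $\tau_m(y)\ge\theta$ for
$y>\mu^*(\theta)$. By Lemma~\ref{l:cost} the integrand is non-negative before
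$\mu^*(\theta)$ and non-positive after it, so $\mu^*(\theta)$ maximizes the
second term too. This proves existence.

\medskip\noindent\textbf{Step 4: Strict monotonicity.}
Let $C$ have strict decreasing differences, and take any symmetric equilibrium,
with target law $m$. If a lower type chose a strictly higher target, adding the
two optimality inequalities would contradict strict decreasing differences. So
$\mu^*$ is non-decreasing.

Under (i), two types who choose the same $x>0$ both have marginal cost
$1+g_m'(x)$. By Lemma~\ref{l:cost} they have the same cost at $x$, contradicting
strict decreasing differences between $0$ and $x$. If two types choose $0$, then
$p=m(\{0\})>0$ by monotonicity, and (ii) gives $R_1>R_N$. A small positive
target then raises the contest gain by at least $p^{N-1}(R_1-\bar R)>0$ at
arbitrarily small cost, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:regimes}]
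\textbf{Part 1.}
Choose $\underline\gamma$ so that $\xi'(0;\gamma)<\nu_a(0,\tlo)$ for
$\gamma<\underline\gamma$. Every type then uses creative effort to reach any
positive target, and pays a positive cost. By Lemma~\ref{l:cost}, $D$ is
strictly decreasing in $\theta$. Integrating gives strict decreasing
differences, and Proposition~\ref{p:exist} applies.

\medskip\noindent\textbf{Part 2.}
Weak decreasing differences follow from Lemma~\ref{l:cost}. Put
$\alpha=\nu_a(0,\thi)$, which bounds every marginal product of creation. Fix
$\bar e>0$ and choose $\bar\gamma$ so that $\xi'(\bar e;\gamma)>\alpha$ for
$\gamma>\bar\gamma$. Then
\begin{equation}\label{eq:swap}
\xi(a+b)>\nu(a,\theta)+\xi(b)\qquad\text{whenever $a>0$ and $a+b\le\bar e$.}
\end{equation}
So all types reach targets $x\le\xi(\bar e)$ by mechanization alone, at the same
cost, and decreasing differences are not strict.

Now assume (iii) and (iv), and put $L=(N-1)R_1\bar h$. Take $\bar e$ above so
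that $c'(\bar e)>(1+L)\alpha$. By \eqref{eq:lower}, we may enlarge $\bar\gamma$
so that all equilibrium targets exceed $1$. Each rival's performance then has
density at most $\bar h$. Hence $\psi_m$ is $L$-Lipschitz, and by
\eqref{eq:couple} so is $g_m$.

No allocation with $a>0$ is a best response. If $a+b\le\bar e$, then $(0,a+b)$
is strictly better by \eqref{eq:swap}. If $a+b>\bar e$, reducing $a$ by a small
$\varepsilon$ saves at least $c'(\bar e)\varepsilon$ and loses at most
$(1+L)\alpha\varepsilon$. Each type's best responses are therefore the
allocations $(0,b)$ that maximize $g_m(\xi(b))+\xi(b)-c(b)$, which does not
involve $\theta$. If the maximizer is unique, all types choose it. In any case,
every equilibrium target is optimal for every type, and drawing targets from $m$
independently of type leaves $g_m$ unchanged.
\end{proof}

\section{Examples for the Additional Conditions}\label{apx:examples}

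The proofs above do not use this appendix. Unless stated otherwise, $N=2$, the
prizes are $(R,0)$ with $R=1$, types are uniform on $[5/4,4/3]$, and
\[
\nu(a,\theta)=\theta\log(1+a),\qquad \xi(b;\gamma)=\gamma\log(1+b),\qquad
c(e)=e.
\]
The default performance is $xZ$, with $Z$ standard exponential. All auxiliary
random variables are independent. Every example satisfies QYX's
Assumptions~1--4.

Three conditions are quickly seen to be needed. If $c$ vanishes near $0$, then
so does $C$, and decreasing differences are never strict. If
$\nu=\theta\sqrt a$, every type creates at every positive target, and they are
strict for all $\gamma$. If $R=0$, $c(e)=2e$ and $\gamma\le1$, they are strict
but all types choose $0$, so (ii) cannot be deleted.

\begin{example}[Without (iii): separation for every $\gamma$]\label{ex:linear}
Keep the default specification. Condition (iv) holds and \eqref{B} has a
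solution, so a symmetric equilibrium exists. Since
$\nu_a(0,\theta)=\theta>1=c'$, every best response has $a>0$. The contest gain
$g_m(x)=\int x/(x+y)\,dm(y)$ is differentiable for $x>0$. Two types with a
common target would thus have equal marginal costs, which Lemma~\ref{l:cost}
excludes. For every $\gamma$, every symmetric equilibrium separates all types.
\end{example}

\begin{example}[A common objective but no pooled equilibrium]\label{ex:nopool}
Let $c(e)=e^2/2$. Let performance be $xZ$ or $x+\min(x,1)W$ with equal
probability, where $W$ is uniform on $[-1,1]$. Conditions (iii) and (iv) hold,
so nobody creates when $\gamma$ is large. Suppose that, along a sequence
$\gamma\to\infty$, all types pool at $x=\gamma\log(1+b)$. By \eqref{eq:lower},
$x\to\infty$. Equilibrium payoffs are non-negative, so
$b^2/2\le1+\gamma\sqrt b$, and hence $b=o(\gamma)$. The cost of reaching $y$
mechanistically, $\kappa(y)=(e^{y/\gamma}-1)^2/2$, therefore satisfies
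\[
0\le\kappa''(y)\le2e^{4/\gamma}(1+b)^2/\gamma^2\to0
\qquad\text{for }x-4\le y\le x+2 .
\]

Consider deviations to $x+2$ and to $x-4$. With probability $1/4$ both players
draw uniform noise. Then the first deviation wins surely and the second loses
surely. In the other cases one performance is exponential with mean tending to
infinity, and the winning probability changes by $o(1)$. The gains $\Delta_+$
and $\Delta_-$ from the two deviations thus satisfy
\[
2\Delta_++\Delta_-=\tfrac28-\tfrac18
-\bigl[2\kappa(x+2)+\kappa(x-4)-3\kappa(x)\bigr]+o(1)=\tfrac18+o(1).
\]
One of them is profitable, so no pooled equilibrium exists for large $\gamma$.
This is the familiar failure of pure equilibrium among identical contestants
when noise is small \citep{LR}.
\end{example}

\begin{example}[Without (i): interior pooling under weak AI]
Let $\gamma\le1/4$, so that $C$ has strict decreasing differences, and let
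$R=192/7$. Performance is $uZ$ or $vZ$ with equal probability, where
$(u,v)=(x/2,3x/2)$ for $x\le2$ and $(u,v)=(1,2x-1)$ for $x\ge2$. Against a rival
with target $2$, the contest gain is
\[
\frac R2\bigl[q(u)+q(v)\bigr],\qquad
q(z)=\frac12\Bigl(\frac z{z+1}+\frac z{z+3}\Bigr).
\]
Since $q'(1)=7/32$ and $q'(3)=7/96$, it has left slope $3$ and right slope $2$
at $x=2$, and it is concave. Every type reaches $2$ by creation alone, with
$D(2,\theta)=e^{2/\theta}/\theta\in(3,4)$. So $2$ is each type's unique best
response, and pooling at $2$ is an interior equilibrium.

It is the only symmetric equilibrium. Given another, add the two ex ante
inequalities saying that neither equilibrium strategy is a profitable deviation
from the other. The costs and baseline gains cancel and the prizes sum to $R$,
so both are equalities. The other strategy therefore equals $2$ almost
everywhere, and hence everywhere.
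\end{example}

\begin{example}[Without (iv): creation survives strong AI]
Let $c(e)=e^2/2$ and $\xi'(b;\gamma)=\gamma e^{\gamma^4-b^4}$. Let performance
be $T_\lambda=\max\{\lambda V^{1/\lambda^2},\min(\lambda,1)Z\}$, where $V$ is
uniform on $(0,1)$ and $\lambda$ is chosen so that $\E T_\lambda=x$. This family
increases with $\lambda$, and each member has full support and a bounded
density. Also $\E|T_\lambda-\lambda|\le1/\lambda+e^{-\lambda}$, so
$\E|T_\lambda-x|=O(1/x)$ as $x\to\infty$.

Suppose that $\gamma$ is large and nobody creates in some symmetric equilibrium.
Every type chooses $b\ge\gamma$, because $\xi'>c'$ below $\gamma$. Mechanistic
effort beyond $\gamma$ adds at most $1/(4\gamma^2)$ to the target. So
$b\le\gamma+1$, and all targets lie in $[x_0,x_0+1/(4\gamma^2)]$, where
$x_0=\xi(\gamma;\gamma)\ge\gamma e^{\gamma^4-1}$. Some type wins with
probability at most $1/2$. Adding $a=\gamma^{-2}$ costs him $O(1/\gamma)$ and
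raises his target by at least $\gamma^{-2}$. By Markov's inequality he then wins
with probability $1-O(\gamma^2/x_0)$, so the deviation is profitable.
\end{example}

\end{document}
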